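\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pw}{\mathcal{P}_w}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Kernel Exponential Family Estimation via Contrastive Dual Embedding:\\ The Optimal Dependence on the Sampler Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a kernel exponential family when a learned sampler replaces the partition function. For eigenvalue decay $l^{-r}$ and samplers with $KL$ error $\eps$, \citet{Dai19} give the rate $n^{-r/(1+r)}+\eps$ for doubly dual embedding. We show that a different use of the same two dual variables achieves $n^{-r/(1+r)}+\eps^{1/\alpha}$, where $\alpha\le1$ is the embedding exponent of the kernel. For Sobolev and Mat\'ern kernels, the sampler error thus drops from $\eps$ to $\eps^r$. The bound is non-asymptotic, allows arbitrary nonconvex sampler families, and is polynomial in the norm of the natural parameter and in the constants of the assumptions. A matching lower bound shows that both exponents are optimal among methods that reach the base measure through the dual variables and polynomially many samples. For the Gaussian kernel, the estimator converges at rate $n^{-1+o(1)}$ for \emph{any fixed} finite $\eps$. Finally, we characterize, for every bounded kernel, the error that remains as $n\to\infty$.
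\end{abstract}

\section{Introduction}

A kernel exponential family models the log-density of the data, relative to a base measure, by a function in a reproducing kernel Hilbert space (RKHS). If the partition function can be computed, the statistical picture is well understood. Penalized maximum likelihood converges at rate $n^{-r/(1+r)}$ when the eigenvalues of the kernel decay as $l^{-r}$ \citep{GuQiu93}. \citet{Marteau19} obtain non-asymptotic bounds through self-concordance, together with the rate $n^{-\beta r/(\beta r+1)}$ for targets of smoothness $\beta\in(1,2]$. \citet{Beugnot21} extend this rate to all $\beta>1$.

Since the partition function is usually out of reach, \citet{Dai19} replace it by an optimization over two dual variables: a sampler $q$, and a function $\nu$ that represents the log-density of $q$. Their main result (Theorem~4 there) bounds the symmetrized $KL$ error of the resulting saddle-point estimator by
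\begin{equation}\label{eq:old}
O_P\big(n^{-r/(1+r)}+\eps_{approx}\big),
\end{equation}
where $\eps_{approx}$ is the $KL$ error with which the sampler family approximates the model. Later work develops richer samplers \citep{Dai19b,Grathwohl21}, or makes the sampler part of the model \citep{Arbel21}. To our knowledge, the linear dependence in \eqref{eq:old} has not been improved.

Other ways around the partition function ask for other resources. Score matching \citep{Sri17} differentiates the base density and the kernel. The finite-dimensional guarantees for contrastive divergence \citep{Glaser24} use Markov chains that leave the model exactly invariant. The consistency theory of noise-contrastive estimation \citep{Gutmann12,Ma18} assumes a noise distribution that is positive wherever the data are, and poor overlap can be exponentially costly \citep{Lee23}. A sampler fitted in reverse $KL$ divergence offers no such coverage, because it may drop a region of mass about $\eps_{approx}$ altogether.

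In this paper, we determine the optimal dependence on the sampler error $\eps$. In Section~\ref{sec:form} we show that the saddle-point estimator cannot improve on \eqref{eq:old}, and that the min-max solution can even be inconsistent when the sampler family is nonconvex. We then introduce \emph{contrastive dual embedding}, which uses the dual variables to build a convex confidence set for the natural parameter. Section~\ref{sec:alg} gives the algorithm. Our main result, in Section~\ref{sec:theory}, is the rate
\begin{equation}\label{eq:new}
n^{-r/(1+r)}+\eps^{1/\alpha}+\eps_\nu ,
\end{equation}
with a lower bound that matches all three terms. Here $\eps_\nu$ is the error in the second dual variable, which the proof of \eqref{eq:old} takes to be zero. Every bounded kernel admits $\alpha=1$, and Sobolev kernels admit $\alpha=1/r$. For smoother targets we obtain $n^{-\beta r/(\beta r+1)}+\eps^{\beta/\alpha}+\eps_\nu$, which contains the exact-likelihood rates above as the case $\eps=0$. Section~\ref{sec:examples} works out the Sobolev, Gaussian and general continuous kernels.

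\section{Preliminaries}

We first fix the model and describe what the dual variables provide.

\subsection{Kernel exponential family}

Let $\Hc$ be a separable RKHS on $\Omega$ with norm $\|\cdot\|$ and measurable kernel $k$, scaled so that $k(x,x)\le1$. Write $\phi(x)=k(x,\cdot)$ and $\osc(h)=\sup h-\inf h\le2\|h\|$. For a base probability measure $p_0$, let
\[
p_f=e^{f-A(f)}p_0,\qquad A(f)=\log\E_{p_0}[e^f],\qquad \Fc=\{f\in\Hc:\|f\|\le R\},\quad R\ge1 .
\]
The proof of \eqref{eq:old} also works within such a ball. We observe $2n$ independent samples $x_1,\dots,x_n,x_1',\dots,x_n'$ from $p^*=p_{f^*}$, where $f^*\in\Fc$. An estimate $f$ of the natural parameter is judged by the loss of \eqref{eq:old},
\[
J(f)=KL(p^*\|p_f)+KL(p_f\|p^*).
\]
Let $\hat\mu=\frac1n\sum_i\phi(x_i)$, let $\Gamma$ be the covariance operator of $\phi$ under $p^*$, and put
\[
V(h)=\Var_{p^*}(h)=\langle h,\Gamma h\rangle,\qquad \Nc(\lambda)=\tr\Gamma(\Gamma+\lambda)^{-1}\le1/\lambda .
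\]
The squared Hellinger distance $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ is at most the $KL$ divergence in either direction. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Doubly dual embedding}

For a family $\Pw$ of samplers and $\eta>0$, the estimator of \citet{Dai19} solves
\begin{equation}\label{eq:dde}
\min_{q\in\Pw}\ \max_{f\in\Fc,\ \nu}\ \langle f,\hat\mu\rangle-\E_q[f]-\frac\eta2\|f\|^2+\E_q[\nu]-\E_{p_0}[e^\nu],
\end{equation}
and $\eps_{approx}=\sup_{f\in\Fc}\inf_{q\in\Pw}KL(q\|p_f)$. The maximum over $\nu$ is attained at $\log(dq/dp_0)$. For fixed $f$, what remains is $KL(q\|p_f)$, up to terms free of $q$. We use the dual variables only through the following property.

\begin{definition}\label{def:oracle}
An \emph{$(\eps,\eps_\nu)$-dual oracle} assigns measurably to each $f\in\Fc$ a distribution $q_f$, which can be sampled, and a function $\nu_f:\Omega\to[-\infty,\infty)$, which can be evaluated, such that
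\[
KL(q_f\|p_f)\le\eps,\qquad KL(q_f\|p_{\nu_f})\le\eps_\nu,\qquad\text{where } p_\nu\propto e^\nu p_0 .
\]
\end{definition}

Solving \eqref{eq:dde} in $(q,\nu)$ for fixed $f$ gives an oracle with $\eps_\nu=0$ and $\eps=\eps_{approx}$ (or any larger $\eps$, if the infimum is not attained). If $\nu$ is only an approximate maximizer, then $KL(q\|p_\nu)$ is at most its suboptimality, because $\log z\le z-1$. We assume $\eps_\nu\le\eps$ throughout. This loses nothing, since one can always take $\nu_f=f$.

\section{A Contrastive Formulation of Dual Embedding}\label{sec:form}

We first show that a better rate requires a different estimator.

\begin{theorem}[Limits of the saddle-point estimator]\label{thm:limits}
Let $r>1$ and $\eta=n^{-r/(1+r)}$. Let $\tilde f$ be the maximizer in \eqref{eq:dde} at a minimizing sampler. There are problems with a fixed rank-one kernel, uniform $p_0$, sampler densities bounded by $2$, and $\eps_{approx}=O(n^{-1/2})$, of each of the following kinds.
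\begin{itemize}
\item[(i)] $\Pw$ is nonconvex, and $J(\tilde f)=\tanh1$ with probability tending to one.
\item[(ii)] $\Pw$ is convex, a saddle point exists, and $J(\tilde f)\ge n^{-1/2}/4$ with probability tending to one.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Omega=[0,1)$, let $\psi=\pm1$ on its two halves, and take $k(x,y)=\psi(x)\psi(y)$, $R=1$ and $a=n^{-1/4}$. Write $q_m=(1+m\psi)p_0$ for $|m|\le1$. Then $p_{\theta\psi}=q_{\tanh\theta}$, and for $f^*=\theta^*\psi$,
\[
J(\theta\psi)=(\theta-\theta^*)(\tanh\theta-\tanh\theta^*),\qquad KL(q_m\|q_{m'})\le\frac{(m-m')^2}{1-m'^2}.
\]
The empirical mean of $\psi$ is $\hat m=\tanh\theta^*+o_P(a)$. At $q_m$, the maximizing $\theta$ is the projection of $(\hat m-m)/\eta$ onto $[-1,1]$. Note that $a/\eta\to\infty$.

For (i), take $\Pw=\{q_m:|m|\ge a\}$ and $\theta^*=0$. With probability tending to one, $|\hat m-m|\ge a/2$ throughout $\Pw$, so $|\tilde\theta|=1$.

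For (ii), take $\Pw=\{q_m:m\le\tanh1-a\}$ and $\tanh\theta^*=\tanh1-a/2$. The problem in $(m,\theta)$ is continuous and convex-concave on a compact rectangle, so it has a saddle point. With probability tending to one, $\hat m-m\ge a/4$ throughout $\Pw$, so $\tilde\theta=1$ and $J\ge a^2/4$.

In both cases the displayed $KL$ bound gives $\eps_{approx}=O(a^2)$.
\end{proof}

The proof of \eqref{eq:old} uses that $f$ and $q$ are best responses to each other, so it presumes a saddle point. Part (i) shows that this hypothesis cannot be dropped. Part (ii) shows that, when it holds, the linear term is attained.

\subsection{Contrastive Dual Embedding}

The estimator \eqref{eq:dde} matches the moments of the sampler to those of the data, and so it inherits the errors of the sampler. However, $\nu$ records what the sampler actually does, and this information is enough to cancel those errors wherever the sampler has mass.

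Given an oracle answer $(q,\nu)$, draw $y_1',\dots,y_n'\sim q$ independently. The logistic loss for deciding which member of the pair $(x_i',y_i')$ is the data point is
\begin{equation}\label{eq:M}
\widehat M(f)=\frac1n\sum_{i=1}^n\log\Big(1+\exp\big[f(y_i')-f(x_i')+\nu(x_i')-\nu(y_i')\big]\Big).
\end{equation}
Almost surely $\nu(y_i')>-\infty$, and a term with $\nu(x_i')=-\infty$ is zero. If $q=p_\nu$, then $f^*$ minimizes the expected loss, however far $q$ is from $p^*$. We define the closed convex set
\begin{equation}\label{eq:F1}
\Fc_1=\Big\{f\in\Fc:\ \widehat M(f)\le\min_{\Fc}\widehat M+2250R\eta\Big\}.
\end{equation}
We will show that $\Fc_1$ contains $f^*$, and that all its members are accurate outside a set of mass $O(\eps+R\eta)$. What is left is an extrapolation error, which the smoothness of the kernel makes small.

\paragraph{Remark (connections to noise-contrastive estimation):} The loss \eqref{eq:M} is the ranking objective analyzed by \citet{Ma18}, with one negative sample. Learning the noise distribution is also a known idea \citep{Gao20,Singh23}. Our analysis differs in being nonparametric and non-asymptotic, and in allowing noise that misses part of the support.

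\paragraph{Remark (connections to truncated samples):} \citet{Daskalakis21} extrapolate a very smooth log-density from a known subset by polynomial approximation. Our treatment of the Gaussian kernel uses the same principle, on a subset determined by the sampler.

\section{Practical Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} maximizes the likelihood approximately twice. The first run locates a sampler close to $p^*$. The second run is confined to $\Fc_1$. It prevents the estimate from placing a spurious mode where neither the data nor the sampler go, which \eqref{eq:M} alone would not detect. Both runs use Algorithm~\ref{alg:sgd}, a projected form of the functional gradient update of \citet{Dai19}.

\begin{algorithm}[h]
\caption{Contrastive Dual Embedding, with parameters $R$, $\eta$ and $u\ge1$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $T=\lceil u/\eta^2\rceil$. Compute $\bar f$ by Algorithm~\ref{alg:sgd} with $\Kc=\Fc$.
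\STATE Set $(q,\nu)=(q_{\bar f},\nu_{\bar f})$ and draw $y_1',\dots,y_n'\sim q$.
\STATE Form $\Fc_1$ by \eqref{eq:M} and \eqref{eq:F1}.
\STATE Output $\hat f$, computed by Algorithm~\ref{alg:sgd} with $\Kc=\Fc_1$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Projected Functional Gradients on a closed convex set $\Kc\subseteq\Fc$}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Set $f_1=\mathrm{proj}_\Kc(0)$ and $\tau=R/\sqrt T$.
\FOR{$j=1,\dots,T$}
\STATE Draw $y_j\sim q_{f_j}$ and set $f_{j+1}=\mathrm{proj}_\Kc\big(f_j+\tau(\hat\mu-\phi(y_j))\big)$.
\ENDFOR
\STATE Output $\frac1T\sum_{j=1}^Tf_j$.
\end{algorithmic}
\end{algorithm}

For the values of $\eta$ used below, there are at most $2n^2+1$ oracle calls. Each projection is a convex program in the span of the features of the points seen so far. The algorithm uses $p_0$ only through the oracle. As in the statistical analysis of \citet{Dai19}, we do not address the cost of fitting the dual variables. Numerical constants are not optimized.

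\section{Theoretical Analysis}\label{sec:theory}

We first give the rates of the estimator, then the lower bounds, and finally the convergence of Algorithm~\ref{alg:sgd}. The proofs are in Appendix~\ref{app}.

\subsection{Statistical Consistency}

We use two conditions, with constants $Q\ge4$, $r>1$ and $\alpha\in(0,1]$. Both hold automatically for $\lambda\ge1$.

\begin{assumption}\label{as:cap}
$\Nc(\lambda)\le Q\lambda^{-1/r}$ for all $\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:emb}
$\osc(h)^2\le Q\lambda^{-\alpha}\big(V(h)+\lambda\|h\|^2\big)$ for all $\lambda>0$ and $h\in\Hc$.
\end{assumption}

Assumption~\ref{as:cap} follows from the eigenvalue decay $O(l^{-r})$ in $L^2(p^*)$ assumed for \eqref{eq:old}. Assumption~\ref{as:emb} is a centered form of the embedding condition of kernel regression \citep{Steinwart09,Fischer20}. \emph{It always holds with $\alpha=1$}, so it excludes no kernel. We call $\eta$ \emph{admissible} if
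\[
\eta\ge\max\{\eps_\nu,\ u/n,\ u\Nc(\eta)/n\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{as:emb} hold, let $u\ge1$, and let $\eta$ be admissible. For every $(\eps,\eps_\nu)$-dual oracle, with probability at least $1-8e^{-u}$, Algorithm~\ref{alg:main} satisfies
\[
J(\hat f)\le CR^2\eta+CR\min\big\{\eps,\ (CQR^2\eps)^{1/\alpha}\big\},
\]
where $C$ is an absolute constant. If Assumption~\ref{as:cap} also holds and $n\ge Qu$, then $\eta=(Qu/n)^{r/(1+r)}+\eps_\nu$ is admissible. With this choice and the same probability,
\[
KL(p^*\|p_{\hat f})+KL(p_{\hat f}\|p^*)=O\big(n^{-r/(1+r)}+\eps^{1/\alpha}+\eps_\nu\big).
\]
\end{theorem}

The algorithm needs to know neither $\eps$ nor $\alpha$. Already for $\alpha=1$, the theorem gives the rate \eqref{eq:old} at finite $n$, without a saddle point, bounded sampler densities, or factors exponential in $R$. For $\alpha<1$ the order improves. With $\alpha=1/r$ and $\eps_\nu=0$, the rate $n^{-r/(1+r)}$ needs only $\eps\lesssim n^{-1/(1+r)}$, whereas \eqref{eq:old} needs $\eps\lesssim n^{-r/(1+r)}$. Thus a smoother kernel relaxes our requirement on the sampler, while it tightens the earlier one. In both problems of Theorem~\ref{thm:limits}, Assumption~\ref{as:emb} holds with $Q=10$ and $\alpha=1/2$, so our error there is $O(n^{-r/(1+r)})$.

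Additional smoothness of $f^*$ improves both the statistical term and the sampler term, with no saturation.

\begin{theorem}[Smoother targets]\label{thm:source}
Let Assumptions~\ref{as:cap} and~\ref{as:emb} hold, and let $f^*=\Gamma^\gamma v$ with $\gamma>0$ and $\|v\|\le L$. Put $\beta=1+2\gamma$ and let $u\ge1$. A minimizer $\check f$ of $\widehat M$ over the convex set \eqref{eq:K} below satisfies, with probability at least $1-9e^{-u}$,
\[
J(\check f)\le C\big(n^{-\beta r/(\beta r+1)}+\eps^{\beta/\alpha}+\eps_\nu\big).
\]
Here $C$ depends only on $(R,L,Q,r,\alpha,\gamma,u)$. The set is computed from the data, these parameters, and $(\eps,\eps_\nu)$.
\end{theorem}

\paragraph{Remark (sampling from the base measure):} If $p_0$ can be sampled, one may use $(q,\nu)=(p_0,0)$ in \eqref{eq:M}. This removes $\eps$ at the price of a factor exponential in $R$, as importance sampling from $p_0$ would. A learned sampler is of interest when that price is prohibitive. This is why we track $R$ in Theorem~\ref{thm:main} and allow draws from $p_0$ in the lower bound below. The constant $Q$ depends on $p^*$ and can be large when $p^*$ is sharply peaked. The first term of the minimum in Theorem~\ref{thm:main} covers that case.

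\subsection{Lower Bounds}

A \emph{procedure} knows the kernel and all constants. It receives the data, makes any number of oracle calls, draws and evaluations, and outputs some $\hat f\in\Hc$. It has no other access to $p_0$ unless we say so.

\begin{theorem}[Optimality]\label{thm:lower}
Let $r>1$ and $\alpha\in[1/r,1]$. There are $Q,c>0$, depending only on $(r,\alpha)$, with the following property. For each $N\ge1$ and $R=2\log(100N)$, there is a kernel such that, for all $n\ge1$ and $0\le\eps_\nu\le\eps\le1$, every procedure that is also given $N$ independent draws from $p_0$ satisfies
\[
\Pr\Big(J(\hat f)\ge c\,\big(n^{-r/(1+r)}+\eps^{1/\alpha}+\eps_\nu\big)\Big)\ge\frac13
\]
for some $(\eps,\eps_\nu)$-dual oracle and some $p_0$ and $f^*\in\Fc$ obeying Assumptions~\ref{as:cap} and~\ref{as:emb}.
\end{theorem}

For $N=1$ this matches Theorem~\ref{thm:main} up to constants. For $N$ polynomial in $n$ it matches up to powers of $\log n$. In particular, the case $\alpha=1$ shows that eigenvalue decay alone permits no exponent better than one. For an individual kernel, the price of the sampler is described by
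\[
\omega(\delta)=\sup\big\{V(h):\ \|h\|\le1,\ \ p^*(h\ne b)\le\delta\text{ for some }b\in\mathbb R\big\}.
\]

\begin{theorem}[The error floor]\label{thm:floor}
Fix any bounded kernel, $p^*$, $R$ and $\eps<\infty$, and let $\eps_\nu=0$.
\begin{itemize}
\item[(i)] With $u=\log n$ and $\eta=\sqrt{u/n}$, Algorithm~\ref{alg:main} satisfies $J(\hat f)\le4R^2e^{4R}\omega(48\eps)+o_P(1)$ as $n\to\infty$.
\item[(ii)] Let $\eps\le1$. For every $n$ and every procedure, there are $p_0$ and $f^*\in\Fc$ with $p_{f^*}=p^*$, and an $(\eps,0)$-dual oracle, such that $J(\hat f)\ge c\,\omega(e^{-4R}\eps)$ with probability at least $1/2$. Here $c$ is absolute.
\end{itemize}
\end{theorem}

\subsection{Algorithm Convergence}

Let $\widehat L(f)=A(f)-\langle f,\hat\mu\rangle$. The oracle supplies stochastic $\eps$-subgradients of $\widehat L$, so the standard argument for stochastic approximation \citep{Nemirovski09} applies whether or not $\Pw$ is convex.

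\begin{theorem}\label{thm:sgd}
Condition on everything that precedes a run of Algorithm~\ref{alg:sgd}, including the data, and fix $g\in\Kc$ and $u\ge1$. With probability at least $1-e^{-u}$, the output $f$ satisfies $\widehat L(f)-\widehat L(g)\le\eps+7R\sqrt{u/T}$.
\end{theorem}

\section{Examples}\label{sec:examples}

In this section $\eps_\nu=0$, as in \eqref{eq:old}. Constants may depend on $R$, $p_0$, $\Omega$ and the kernel.

\paragraph{Sobolev and Mat\'ern kernels.} Let $\Hc$ be norm-equivalent to $H^s([0,1]^d)$ with $s>d/2$, and let $p_0$ have a density bounded above and away from zero. The eigenvalues decay with $r=2s/d$. The interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-1/r}\|g\|_{H^s}^{1/r}$, applied to $g=h-\E_{p^*}h$, gives Assumption~\ref{as:emb} with $\alpha=1/r$. Hence Theorem~\ref{thm:main} gives
\[
J(\hat f)=O\big(n^{-2s/(2s+d)}+\eps^{2s/d}\big).
\]
A smooth bump of width $b$ and height $cb^{s-d/2}$ has norm at most one, variance of order $b^{2s}$, and support of mass $O(b^d)$. Thus $\omega(\delta)\ge c\delta^{2s/d}$ for small $\delta$, and the power of $\eps$ is optimal by Theorem~\ref{thm:floor}.

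\paragraph{Gaussian kernel.} For very smooth kernels, \eqref{eq:old} approaches $n^{-1}$ only if $\eps_{approx}$ is of about that order too. Our estimator does not need the sampler error to be small at all.

\begin{corollary}\label{cor:gauss}
Let $k(x,y)=\exp(-|x-y|^2/b^2)$ on a convex body $\Omega\subset\mathbb R^d$, let $p_0$ have a bounded density, and fix any $\eps<\infty$. For $n\ge16$ and $u\ge1$ there is an admissible $\eta$, depending only on $(n,u,b,\Omega)$, such that with probability at least $1-8e^{-u}$,
\[
J(\hat f)\le u\,n^{-1+C/\log\log n}.
\]
Here $C$ may depend on $\eps$, but not on $n$ or $u$.
\end{corollary}

\paragraph{Continuous kernels.} Even when no $\alpha<1$ is available, the improvement over \eqref{eq:old} is strict in the usual Mercer setting.

\begin{corollary}\label{cor:cont}
Let $k$ be continuous on a compact metric space on which $p_0$ has full support. For admissible $\eta$, with probability at least $1-8e^{-u}$, we have $J(\hat f)=O(\eta)+o(\eps)$ as $\eta,\eps\to0$, uniformly over oracles.
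\end{corollary}

\section{Conclusion}

We used the two dual variables of doubly dual embedding to form a contrastive confidence set. This lowers the contribution of the sampler from $\eps$ to the optimal $\eps^{1/\alpha}$, and removes the error floor entirely for the Gaussian kernel. The two dual errors play different roles. An inaccurate sampler can largely be corrected, whereas an inaccurate log-density $\nu$ costs $\eps_\nu$ in the worst case. This favors samplers whose densities can be evaluated exactly. Our results concern well-specified, unconditional models; conditional models and an empirical study are left for future work.

\appendix
\section{Proof Details}\label{app}

\subsection{Two standard tools}

The first tool is generalized self-concordance, in the sense of \citet{Bach10}.

\begin{lemma}\label{lem:sc}
Let $\varphi(t)=\log\E[e^{tX}]$, where $X$ takes values in an interval of length $s$, and let $D=\varphi(1)-\varphi'(0)$. Then
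\[
\varphi''(0)\le(2+s)D,\qquad \varphi'(1)-\varphi'(0)\le\min\{(2+2s)D,\ e^s\varphi''(0)\}.
\]
In particular, for $f\in\Fc$ and $h=f-f^*$,
\begin{equation}\label{eq:sc}
V(h)\le6R\,KL(p^*\|p_f),\qquad J(f)\le10R\,KL(p^*\|p_f),\qquad J(f)\le e^{\osc(h)}V(h).
\end{equation}
\end{lemma}

\begin{proof}
The derivatives $\varphi''$ and $\varphi'''$ are central moments of a tilted law, so $|\varphi'''|\le s\varphi''$. Hence $e^{-st}\varphi''(0)\le\varphi''(t)\le e^{st}\varphi''(0)$ for $t\ge0$. This gives the bound $e^s\varphi''(0)$, and also
\[
D=\int_0^1(1-t)\varphi''(t)\,dt\ge\varphi''(0)\frac{e^{-s}+s-1}{s^2}\ge\frac{\varphi''(0)}{2+s},
\]
where the last step is $(2+s)e^{-s}\ge2-s$. Integrating $\varphi''(t)\le\varphi''(0)+s(\varphi'(t)-\varphi'(0))$ gives $\varphi'(1)-\varphi'(0)\le\varphi''(0)+sD$. For $X=h(x)$ with $x\sim p^*$, we have $D=KL(p^*\|p_f)$, $\varphi'(1)-\varphi'(0)=J(f)$ and $s=\osc(h)\le4R$.
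\end{proof}

The second tool is Lemma~2 of \citet{Smale07}. Let $\bar Z$ be the mean of $n$ independent copies of a Hilbert-space valued $Z$ with $\|Z\|\le M$. Then, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
\|\bar Z-\E Z\|\le 2Mu/n+\sqrt{2u\,\E\|Z\|^2/n}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sgd}}

For $f\in\Fc$ we have $0\le KL(q_f\|p_g)=KL(q_f\|p_f)+\E_{q_f}[f-g]-A(f)+A(g)$. Therefore
\[
\widehat L(f_j)-\widehat L(g)\le\eps+\langle\phi(y_j)-\hat\mu,f_j-g\rangle+\big(\E_{q_{f_j}}[f_j-g]-(f_j-g)(y_j)\big).
\]
The projection is nonexpansive and $\|\phi(y_j)-\hat\mu\|\le2$, so the inner product is at most
\[
\frac{\|f_j-g\|^2-\|f_{j+1}-g\|^2}{2\tau}+2\tau .
\]
These terms sum to at most $2R^2/\tau+2\tau T=4R\sqrt T$. The last terms are martingale differences, each in a predictable interval of length at most $4R$. By the Azuma--Hoeffding inequality, their sum is at most $4R\sqrt{Tu/2}$ with probability at least $1-e^{-u}$. Divide by $T$ and use the convexity of $\widehat L$. \qed

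\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three parts: a likelihood bound that is linear in $\eps$, a bound on the mass that the sampler misses, and a contrastive bound that does not involve $\eps$. Throughout, $\eta$ is admissible and
\[
\delta=48\eps+3048R\eta .
\]

Apply \eqref{eq:bern} to $Z=(\Gamma+\eta)^{-1/2}(\phi(x)-\E_{p^*}\phi)$, for which $M=2/\sqrt\eta$ and $\E\|Z\|^2=\Nc(\eta)$. With probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:noise}
\langle\hat\mu-\E_{p^*}\phi,h\rangle\le6\sqrt\eta\,\big(V(h)+\eta\|h\|^2\big)^{1/2}\quad\text{for all }h\in\Hc .
\end{equation}

\begin{lemma}\label{lem:lik}
Suppose that \eqref{eq:noise} holds and $f^*\in\Kc$. With conditional probability at least $1-e^{-u}$, the output $f$ of Algorithm~\ref{alg:sgd} with $T=\lceil u/\eta^2\rceil$ satisfies
\begin{equation}\label{eq:lik}
KL(p^*\|p_f)\le2\eps+254R\eta,\qquad V(f-f^*)\le R\delta/2,\qquad J(f)\le R\delta .
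\end{equation}
\end{lemma}

\begin{proof}
Let $h=f-f^*$ and $D=KL(p^*\|p_f)=\widehat L(f)-\widehat L(f^*)+\langle\hat\mu-\E_{p^*}\phi,h\rangle$. By Theorem~\ref{thm:sgd}, \eqref{eq:noise} and \eqref{eq:sc},
\[
D\le\eps+7R\eta+6\sqrt{6R\eta D}+12R\eta\le\eps+127R\eta+D/2 .
\]
Thus $D\le2\eps+254R\eta\le\delta/12$. The other two bounds follow from \eqref{eq:sc}.
\end{proof}

Next, let $(q,\nu)$ be as in step 2 of Algorithm~\ref{alg:main}. Put $w=dp_\nu/dp^*$, and let $G=\{w\ge1/4\}$ be the covered set.

\begin{lemma}\label{lem:cover}
If $\bar f$ satisfies \eqref{eq:lik}, then $p^*(G^c)\le\delta$. If $\eps_\nu=0$, then $p^*(G)\ge e^{-2\eps-7R}$ in any case.
\end{lemma}

\begin{proof}
On $G^c$ we have $(1-\sqrt w)^2\ge1/4$. Hence
\[
p^*(G^c)\le4H^2(p^*,p_\nu)\le12\big(H^2(p^*,p_{\bar f})+H^2(p_{\bar f},q)+H^2(q,p_\nu)\big)\le12(4\eps+254R\eta)=\delta .
\]
If $\eps_\nu=0$, then $q=wp^*$, so $q(G)\ge3/4$. Since $|\log(dp_{\bar f}/dp^*)|\le4R$, data processing gives
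\[
\eps+4R\ge KL(q\|p^*)\ge\tfrac34\log(1/p^*(G))-\log2 ,
\]
which implies the second claim.
\end{proof}

We now describe the curvature of the contrastive loss. For a pair $(x,y)$, define
\[
z=\phi(x)-\phi(y),\qquad \Delta h=\langle h,z\rangle,\qquad \sigma=\frac{w(x)}{w(x)+w(y)},\qquad \rho=\sigma\,w(y),
\]
with $\sigma=1/2$ if $w(x)=w(y)=0$. Let $P=p^*\otimes q$ be the law of the sampled pairs, and let $\tilde P=p^*\otimes p_\nu$. Then $\sigma\,d\tilde P=\rho\,dp^*dp^*$. Exchanging $x$ and $y$ preserves $\rho$, negates $z$, and turns $\sigma$ into $1-\sigma$. Hence
\begin{equation}\label{eq:sym}
\E_{\tilde P}[\sigma z]=0,\qquad \E_{\tilde P}[\sigma^2z\otimes z]=\E_{\tilde P}[\sigma(1-\sigma)z\otimes z]=\frac12\iint\rho\,z\otimes z\,dp^*dp^*=:\Sigma .
\end{equation}
Write $W(h)=\langle h,\Sigma h\rangle$ and $h_G=\E_{p^*}[h\mid G]$. Note that $p^*(G)>0$, since $\E_{p^*}w=1$.

\begin{lemma}\label{lem:W}
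For all $h\in\Hc$,
\begin{equation}\label{eq:W}
\frac{p^*(G)}8\int_G(h-h_G)^2dp^*\le W(h)\le2V(h).
\end{equation}
If $p^*(G^c)\le\delta\le1/2$, then
\begin{equation}\label{eq:ext0}
V(h)\le16W(h)+\delta\osc(h)^2 .
\end{equation}
If, in addition, Assumption~\ref{as:emb} holds and $\lambda^\alpha\ge2Q\delta$, then
\begin{equation}\label{eq:ext}
V(h)\le32W(h)+\lambda\|h\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $G\times G$ we have $\rho\ge1/8$, and $\iint_{G\times G}(\Delta h)^2dp^*dp^*=2p^*(G)\int_G(h-h_G)^2dp^*$. This gives the lower bound in \eqref{eq:W}. For the upper bound, let $\bar h=h-\E_{p^*}h$. Since $\rho\le\min\{w(x),w(y)\}$,
\[
\rho\,(\Delta h)^2\le2w(y)\bar h(x)^2+2w(x)\bar h(y)^2,
\]
and the right side integrates to $4V(h)$. For \eqref{eq:ext0}, split $V(h)\le\int(h-h_G)^2dp^*$ over $G$ and $G^c$. Finally, Assumption~\ref{as:emb} gives $\delta\osc(h)^2\le\frac12(V(h)+\lambda\|h\|^2)$, which yields \eqref{eq:ext}.
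\end{proof}

The next lemma has two scales, because Theorem~\ref{thm:source} needs them to differ.

\begin{lemma}\label{lem:con}
Let $\lambda\ge t\ge\max\{\eps_\nu,u/n,u\Nc(\lambda)/n\}$. Conditionally on $\bar f$, with probability at least $1-4e^{-u}$, every $f=f^*+h\in\Fc$ satisfies
\[
\widehat M(f)-\widehat M(f^*)\ge\frac{W(h)}{48R}-2028Rt-\frac{55\lambda\|h\|^2}R .
\]
\end{lemma}

\begin{proof}
Given $\bar f$, the pairs $(x_i',y_i')$ are independent with law $P$. Write $\widehat\E$ for their empirical mean, and put $\|h\|_\lambda^2=W(h)+\lambda\|h\|^2$. We have $H^2(P,\tilde P)\le\eps_\nu\le t$. Since $a\le2b+2(\sqrt a-\sqrt b)^2$, every bounded $F\ge0$ satisfies
\begin{equation}\label{eq:transfer}
\E_PF\le2\E_{\tilde P}F+2t\sup F,\qquad \E_{\tilde P}F\le2\E_PF+2t\sup F .
\end{equation}

\emph{Concentration.} Let $Z=\sigma(\Sigma+\lambda)^{-1/2}z$, so that $\|Z\|\le2/\sqrt\lambda$. By \eqref{eq:W}, $\Sigma\preceq2\Gamma$. Comparing eigenvalues gives $\E_{\tilde P}\|Z\|^2=\tr\Sigma(\Sigma+\lambda)^{-1}\le2\Nc(\lambda)$. By \eqref{eq:transfer},
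\[
\E_P\|Z\|^2\le4\Nc(\lambda)+8\le12nt/u .
\]
The operator $Z'=\frac12(1-\sigma)Z\otimes z$ has Hilbert--Schmidt norm at most $\|Z\|$. By \eqref{eq:bern}, with probability at least $1-4e^{-u}$, both $(\widehat\E-\E_P)Z$ and $(\widehat\E-\E_P)Z'$ have norm at most $(4+\sqrt{24})\sqrt t\le9\sqrt t$. We work on this event.

\emph{Linear term.} By \eqref{eq:sym}, Cauchy--Schwarz and \eqref{eq:transfer},
\begin{align*}
|\E_P[\sigma\Delta h]|=|(\E_P-\E_{\tilde P})[\sigma\Delta h]|&\le\sqrt t\,\big(2\E_P[(\sigma\Delta h)^2]+2W(h)\big)^{1/2}\\
&\le\sqrt t\,\big(6W(h)+16t\|h\|^2\big)^{1/2}\le4\sqrt t\,\|h\|_\lambda .
\end{align*}
Adding the deviation of $Z$ gives $|\widehat\E[\sigma\Delta h]|\le13\sqrt t\,\|h\|_\lambda$.

\emph{Quadratic term.} The function $F=\sigma(1-\sigma)(\Delta h)^2$ is at most $\|h\|^2$, and it equals $2\langle Z',((\Sigma+\lambda)^{1/2}h)\otimes h\rangle$. By \eqref{eq:sym}, \eqref{eq:transfer} and the deviation of $Z'$,
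\[
\widehat\E F\ge\tfrac12W(h)-t\|h\|^2-18\sqrt t\,\|h\|_\lambda\|h\|\ge\tfrac14\|h\|_\lambda^2-326\lambda\|h\|^2 .
\]

\emph{Conclusion.} Since $w\propto e^{\nu-f^*}$, we have $\widehat M(f)-\widehat M(f^*)=\widehat\E\log(1-\sigma+\sigma e^{-\Delta h})$. Apply Lemma~\ref{lem:sc} to each term, with $X=-\Delta h$ with probability $\sigma$ and $X=0$ otherwise. As $|\Delta h|\le4R$,
\[
\widehat M(f)-\widehat M(f^*)\ge-\widehat\E[\sigma\Delta h]+\frac{\widehat\E F}{6R}\ge-13\sqrt t\,\|h\|_\lambda+\frac{\|h\|_\lambda^2}{24R}-\frac{55\lambda\|h\|^2}R .
\]
It remains to use $13\sqrt t\,\|h\|_\lambda\le\|h\|_\lambda^2/(48R)+2028Rt$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:con} with $\lambda=t=\eta$ and $\|h\|\le2R$ gives
\[
\widehat M(f)-\widehat M(f^*)\ge\frac{W(f-f^*)}{48R}-2250R\eta\quad\text{for all }f\in\Fc .
\]
Hence $f^*\in\Fc_1$. Moreover, every $f\in\Fc_1$ has $\widehat M(f)-\widehat M(f^*)\le2250R\eta$, and so $W(f-f^*)\le CR^2\eta$. Lemma~\ref{lem:lik} therefore applies to both runs of Algorithm~\ref{alg:sgd}. The failure probabilities of \eqref{eq:noise}, of the two runs and of Lemma~\ref{lem:con} add up to at most $8e^{-u}$. Outside these events, $h=\hat f-f^*$ satisfies
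\begin{equation}\label{eq:good}
J(\hat f)\le R\delta,\qquad V(h)\le R\delta/2,\qquad W(h)\le CR^2\eta,\qquad p^*(G^c)\le\delta .
\end{equation}
Neither assumption has been used so far.

If $\eps\le R\eta$, the first bound in \eqref{eq:good} gives $J(\hat f)\le CR^2\eta$, and we are done. Otherwise $\delta\le3096\eps$, so $J(\hat f)\le CR\eps$, and it suffices to show that
\begin{equation}\label{eq:goal}
J(\hat f)\le CR^2\eta+CR\,(5QR^2\delta)^{1/\alpha}.
\end{equation}
If $\delta^\alpha<5QR^2\delta$, this follows from $J(\hat f)\le R\delta$. In the remaining case $5QR^2\delta^{1-\alpha}\le1$, which forces $\alpha<1$ and $\delta\le1/20$. Assumption~\ref{as:emb} with $\lambda=\delta$ then gives
\[
\osc(h)^2\le Q\delta^{-\alpha}(R\delta/2+4R^2\delta)\le1 .
\]
By \eqref{eq:sc}, and by \eqref{eq:ext} with $\lambda=(2Q\delta)^{1/\alpha}$,
\[
J(\hat f)\le eV(h)\le32e\,W(h)+4eR^2(2Q\delta)^{1/\alpha}.
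\]
This proves \eqref{eq:goal}.

Finally, if $n\ge Qu$, then $\eta_0=(Qu/n)^{r/(1+r)}$ satisfies $\eta_0\ge u/n$ and $uQ\eta_0^{-1/r}/n=\eta_0$. Since $\Nc$ is nonincreasing, $\eta_0+\eps_\nu$ is admissible under Assumption~\ref{as:cap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:source}}

Here constants may depend on the parameters listed in the theorem. Run steps 1 and 2 of Algorithm~\ref{alg:main} with $\eta=(Qu/n)^{r/(1+r)}+\eps_\nu$. For a large constant $C_1\ge Qu$, set
\[
\lambda=C_1\max\{n^{-r/(\beta r+1)},\ \eps^{1/\alpha},\ \eps_\nu^{1/\beta}\},\qquad t=\lambda^\beta .
\]
Since $J\le4R$ on $\Fc$, we may assume $\lambda\le1$. Then $\lambda^{\beta+1/r}\ge Qu/n$, so $n\ge Qu$ and $(\lambda,t)$ meets the hypothesis of Lemma~\ref{lem:con}. Also $\eta\le(Qu+1)\lambda/C_1$ and $\eps\le(\lambda/C_1)^\alpha$. Hence $2Q\delta\le\lambda^\alpha$ once $C_1$ is large enough. By Lemmas~\ref{lem:lik}--\ref{lem:W}, inequality \eqref{eq:ext} holds with probability at least $1-3e^{-u}$.

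Let $d_i=\phi(x_i)-\phi(x_i')$, $\hat\Gamma=\frac1{2n}\sum_id_i\otimes d_i$ and $B=\Gamma+\lambda$. The operators $\frac12(B^{-1/2}d_i)\otimes d_i$ have Hilbert--Schmidt norm at most $2/\sqrt\lambda$ and second moment at most $2\Nc(\lambda)$. By \eqref{eq:bern}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:cov}
\|B^{-1/2}(\hat\Gamma-\Gamma)\|\le9\sqrt t=9\lambda^{\gamma+1/2}.
\end{equation}
Let $K=2\cdot10^6$, and let $\Pi$ be the spectral projector of $\hat\Gamma$ onto $[0,K\lambda]$. We claim that $\|\Pi B^a\|\le C_a\lambda^a$ for every $a\le\gamma$. For $a\le0$ this is immediate. For $0<a\le\gamma$, write
\[
\Pi B^a=\Pi(\hat\Gamma+\lambda)\Pi B^{a-1}+\Pi(\Gamma-\hat\Gamma)B^{-1/2}B^{a-1/2}.
\]
Since $\lambda\preceq B\preceq2$, \eqref{eq:cov} gives $\|\Pi B^a\|\le(K+1)\lambda\|\Pi B^{a-1}\|+9\cdot2^a\lambda^a$. The claim follows by induction on $\lceil a\rceil$. In particular $\|\Pi f^*\|\le\|\Pi B^\gamma\|L\le C_\gamma L\lambda^\gamma$, so $f^*$ belongs to
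\begin{equation}\label{eq:K}
\{f\in\Fc:\ \|\Pi f\|\le C_\gamma L\lambda^\gamma\}.
\end{equation}

Let $\check f$ minimize $\widehat M$ over this set. Put $h=\check f-f^*$ and $X=V(h)+\lambda\|h\|^2$. Since $\widehat M(\check f)\le\widehat M(f^*)$, Lemma~\ref{lem:con} gives $W(h)\le Ct+2640\lambda\|h\|^2$. By \eqref{eq:ext},
\[
X\le Ct+10^5\lambda\|h\|^2 .
\]
By \eqref{eq:cov}, $\langle h,\hat\Gamma h\rangle\le V(h)+9\sqrt{\lambda X}\|h\|\le10X$. Therefore
\[
\lambda\|h\|^2\le\lambda\|\Pi h\|^2+\langle h,\hat\Gamma h\rangle/K\le Ct+10X/K .
\]
Together these give $X\le Ct+X/2$. By \eqref{eq:sc}, $J(\check f)\le e^{4R}X\le C\lambda^\beta$. The failure probabilities add up to at most $9e^{-u}$. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

\emph{Part (i).} The stated $\eta$ is admissible because $\Nc(\eta)\le1/\eta$. By \eqref{eq:good}, \eqref{eq:W} and Lemma~\ref{lem:cover}, with probability at least $1-8/n$ the triple $(h,b,G)=(\hat f-f^*,h_G,G)$ satisfies
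\[
\|h\|\le2R,\qquad |b|\le2R,\qquad p^*(G^c)\le48\eps+o(1),\qquad \int_G(h-b)^2dp^*\le o(1),
\]
where both $o(1)$ terms are deterministic. By \eqref{eq:sc}, it suffices to show that $\limsup V(h_n)\le4R^2\omega(48\eps)$ for every sequence $(h_n,b_n,G_n)$ with these properties.

Pass to a subsequence that attains the $\limsup$ and along which $b_n\to b$ and $h_n\to h$ weakly in $\Hc$. Then $\|h\|\le2R$, and $h_n\to h$ pointwise and boundedly, hence in $L^2(p^*)$. Thus $V(h_n)\to V(h)$ and $\int_{G_n}(h-b)^2dp^*\to0$. By Markov's inequality, $p^*(|h-b|>a)\le48\eps$ for every $a>0$. So $p^*(h\ne b)\le48\eps$, and $V(h)\le4R^2\omega(48\eps)$.

\medskip
For the lower bounds we compare two problems with the same data distribution.

\begin{lemma}\label{lem:two}
Let $|h|\le1$, and write $p^h\propto e^hp$. Then $H^2(p,p^h)\ge\Var_p(h)/(4e^2)$ for every distribution $p$.

Further, let $f^0$ be bounded, and consider the two problems with natural parameters $f^\pm=f^0\pm h/2$ and base measures $p_0^\pm\propto e^{-f^\pm}p^*$. If $\hat f$ has the same law in both, then in one of them $J(\hat f)\ge cV(h)$ with probability at least $1/2$, where $c$ is absolute.
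\end{lemma}

\begin{proof}
Let $s=(h-\log\E_pe^h)/2$. Then $|s|\le1$ and $H^2(p,p^h)=\E_p(1-e^s)^2\ge e^{-2}\E_ps^2$, which gives the first claim.

Nonzero vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Applied to $e^{h/2}\sqrt{p^*}$ and $e^{h/2}\sqrt p$, this gives $H((p^*)^h,p^h)\le2eH(p^*,p)$. The two models obey $p_f^-=(p_f^+)^h$, so for every $f\in\Hc$,
\[
\frac{\sqrt{V(h)}}{2e}\le H(p^*,(p^*)^h)\le H(p^*,p_f^-)+2eH(p^*,p_f^+).
\]
Since $J\ge H^2$, every $f$ has loss at least $cV(h)$ in one of the two problems.
\end{proof}

\emph{Part (ii).} Choose $h$ and $b$ with $\|h\|\le1$ and $V(h)\ge\omega(e^{-4R}\eps)/2$, such that $S=\{h\ne b\}$ has $p^*(S)\le e^{-4R}\eps$. Take $f^0=0$ in Lemma~\ref{lem:two}. For $f\in\Fc$ we have $p_f^\pm(S)\le e^{2R+1}p^*(S)\le\eps/2$. Define the oracle
\begin{equation}\label{eq:drop}
q_f=p_f^\pm(\,\cdot\mid S^c),\qquad \nu_f=f\text{ on }S^c,\qquad \nu_f=-\infty\text{ on }S .
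\end{equation}
It is the same in both problems, because $h$ is constant on $S^c$. In each problem $q_f=p_{\nu_f}$, and $KL(q_f\|p_f^\pm)=-\log(1-p_f^\pm(S))\le\eps$. The data also have the same law in both, so Lemma~\ref{lem:two} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Here constants depend only on $(r,\alpha)$.

\emph{The kernel.} Let $\psi_{jl}$, for $j\ge0$ and $0\le l<2^j$, be the orthonormal Haar functions on $[0,1)$. Thus $\psi_{jl}^2=2^j$ on the support $[l2^{-j},(l+1)2^{-j})$. Put
\[
\zeta_{jl}=c_02^{-jr}\ \ (l\ne1),\qquad \zeta_{j1}=c_02^{-j/\alpha},\qquad k_1(x,y)=\sum_{j,l}\zeta_{jl}\psi_{jl}(x)\psi_{jl}(y).
\]
The functions $\psi_{j1}$ have disjoint supports, so $k_1(x,x)\le1$ for $c_0^{-1}=1+\sum_j2^{j(1-r)}$. The RKHS norm of $g=\sum a_{jl}\psi_{jl}$ is given by $\|g\|_{k_1}^2=\sum a_{jl}^2/\zeta_{jl}$.

Add one point $o$, and let $\Omega=[0,1)\cup\{o\}$. Let $k=k_1/R^2$ on $[0,1)^2$, let $k(o,o)=1$, and let $k(x,o)=0$ for $x\ne o$. Functions on $[0,1)$ are extended by zero. Put
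\[
\pi=\tfrac12(\mathrm{Leb}+\delta_o),\qquad f^0=-\tfrac R2\mathbf 1_{\{o\}} .
\]
For $f=g+b\mathbf 1_{\{o\}}$ we have
\[
\|f\|^2=R^2\|g\|_{k_1}^2+b^2,\qquad \Var_\pi(f)=\tfrac12\|g\|_{L^2}^2+\tfrac14b^2 .
\]
In particular, every $f\in\Fc$ has $|f|\le1$ on $[0,1)$, and $f^0+g\in\Fc$ whenever $\|g\|_{k_1}\le1/2$.

\emph{The assumptions.} Let $p^*=\pi$ and $\lambda\le1$. The eigenvalues of $\Gamma$ are $1/4$ and the numbers $\zeta_{jl}/(2R^2)$. Hence $\Nc(\lambda)\le1+\sum\min\{1,\zeta_{jl}/\lambda\}\le C\lambda^{-1/r}$. By Cauchy--Schwarz,
\[
g(x)^2\le\big(\|g\|_{L^2}^2+\lambda\|g\|_{k_1}^2\big)\sum_{j,l}\psi_{jl}(x)^2\min\{1,\zeta_{jl}/\lambda\}.
\]
The terms with $l\ne1$ sum to at most $C\lambda^{-1/r}\le C\lambda^{-\alpha}$. At most one term with $l=1$ is nonzero, and it is at most $2^j(2^{-j/\alpha}/\lambda)^\alpha=\lambda^{-\alpha}$. Since also $b^2\le4\Var_\pi(f)$, both assumptions hold with $Q$ independent of $R$. After enlarging $Q$, they hold whenever $e^{-1}\le dp^*/d\pi\le e$, because variances then change by at most a factor $e$.

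It suffices to prove the lower bound for each of the three terms separately.

\emph{The term $\eps^{1/\alpha}$.} For $\eps>0$, let $j$ be the least integer with $e^32^{-j}\le\eps/2$. Apply Lemma~\ref{lem:two} with $p^*=\pi$ and $h=\sqrt{\zeta_{j1}}\psi_{j1}$, and let $S$ be the support of $h$. Then $\|h\|_{k_1}=1$ and $V(h)=\zeta_{j1}/2\ge c\eps^{1/\alpha}$. For $f\in\Fc$, we have $|f-f^\pm|\le3/2$ on $[0,1)$. Hence $p_f^\pm(S)\le e^32^{-j}\le\eps/2$, and \eqref{eq:drop} is a common $(\eps,0)$-dual oracle. (By the symmetry of $h$, $p_0^+=p_0^-$ on $S^c$, so even the normalized log-density $\log(dq_f/dp_0^\pm)$ is common.)

Moreover, $p_0^\pm([0,1))\le e^{(1-R)/2}\le1/(50N)$. So, with probability at least $0.98$, all $N$ draws from the base measure equal $o$. Conditionally on this event, $\hat f$ has the same law in both problems. In one of them, therefore, $J(\hat f)\ge c\eps^{1/\alpha}$ with probability at least $0.49$.

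\emph{The term $\eps_\nu$.} Take $h=\sqrt{c_0\eps_\nu}\,\psi_{00}$ and the common oracle $q_f=p_f^+$, $\nu_f=f$. It is exact in the first problem. In the second, both of its errors equal $KL(p_f^+\|p_f^-)\le\osc(h)^2/8\le\eps_\nu$, by Hoeffding's lemma. Since $V(h)=c_0\eps_\nu/2$, the preceding argument gives the claim.

\emph{The term $n^{-r/(1+r)}$.} Fix $p_0\propto e^{-f^0}\pi$ and the exact oracle. Neither then carries information about $f^*$. Let $m=2^j$ be the least power of two that is at least $\max\{32,n^{1/(1+r)}\}$. For $\theta\in\{0,1\}^m$, put
\[
g_\theta=\sqrt{c_1/n}\sum_l\theta_l\psi_{jl}.
\]
All $\zeta_{jl}$ are at least $c_0m^{-r}$, so $\|g_\theta\|_{k_1}\le1/2$ for small $c_1$. Thus $f^*=f^0+g_\theta$ lies in $\Fc$, and its distribution $p_\theta\propto e^{g_\theta}\pi$ obeys the assumptions.

By the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov09}, there are at least $2^{m/8}$ vectors $\theta$ at pairwise Hamming distance at least $m/8$. For two distinct such vectors, Lemmas~\ref{lem:two} and~\ref{lem:sc} give
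\[
H^2(p_\theta,p_{\theta'})\ge c\,c_1m/n,\qquad KL(p_\theta\|p_{\theta'})\le Cc_1m/n .
\]
By Fano's inequality, every test among them errs for some $\theta$ with probability at least
\[
1-\frac{2Cc_1m+\log2}{(m/8)\log2}\ge\frac12,
\]
provided $c_1$ is small. Apply this to the test that selects the $p_\theta$ nearest to $p_{\hat f}$ in Hellinger distance. When it errs, $J(\hat f)\ge H^2(p_\theta,p_{\hat f})\ge cm/n\ge cn^{-r/(1+r)}$. \qed

\subsection{Proof of Corollaries~\ref{cor:gauss} and~\ref{cor:cont}}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Differentiating the kernel shows that the $m$-th derivative of $\phi$ in any unit direction has squared norm $(2m)!/(m!\,b^{2m})\le4^mm!/b^{2m}$. Hence the Taylor polynomial of $\phi$ of degree $m-1$, taken at an interior point, approximates $\phi$ on $\Omega$ to within
\[
e_m=(2\operatorname{diam}(\Omega)/b)^m/\sqrt{m!}\,.
\]
Let $m\ge1$ be least with $e_m^2\le1/n$, so that $m\le C\log n/\log\log n$. The Taylor polynomial takes values in a subspace of dimension at most $m^d$. Splitting the trace over this subspace and its complement gives $\Nc(\eta)\le m^d+e_m^2/\eta$. So $\eta=2um^d/n$ is admissible.

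Work on the event \eqref{eq:good}, with $h=\hat f-f^*$. By Lemma~\ref{lem:cover}, $p^*(G)\ge c$, and so $\int_G(h-h_G)^2dp^*\le C\eta$ by \eqref{eq:W}. Markov's inequality gives a set $E\subseteq G$ with $p^*(E)\ge c$ on which $|h-h_G|\le C\sqrt\eta$. Since $p^*$ has a bounded density, $E$ has volume $|E|\ge c$.

The inequality of \citet{Brudnyi73} states that, for a convex body $\Omega\subset\mathbb R^d$, a measurable $E\subseteq\Omega$ of positive volume, and a polynomial $g$ of degree at most $m$,
\[
\sup_\Omega|g|\le(4d|\Omega|/|E|)^m\sup_E|g| .
\]
The function $h-h_G$ is uniformly within $2Re_m\le2R\sqrt\eta$ of such a polynomial. Hence $\sup_\Omega|h-h_G|\le C^m\sqrt\eta$. Finally,
\[
J(\hat f)=\int_0^1\Var_{p_{f^*+th}}(h)\,dt\le C^{2m}\eta\le u\,n^{-1+C/\log\log n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
The unit ball of $\Hc$ is relatively compact in the uniform norm, by the Arzel\`a--Ascoli theorem. A continuous function with zero variance under $p^*$ is constant. Hence, for each $a>0$, $V$ is bounded away from zero on $\{h:\|h\|\le1,\ \osc(h)^2\ge a\}$. By homogeneity there is $C_a\ge1$ with
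\[
\osc(h)^2\le a\|h\|^2+C_aV(h)\quad\text{for all }h\in\Hc .
\]
Once $\delta\le1/(2C_a)$, \eqref{eq:good} and \eqref{eq:ext0} give $V(\hat f-f^*)\le CR^2\eta+8aR^2\delta$, with $C$ independent of $a$. Since $J\le e^{4R}V$ and $a$ is arbitrary, the claim follows.
\end{proof}

\end{document}
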